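# Estimation with Latent Agents in Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a network influence one another, and a platform sees covariates and outcomes for only some of them. Ata, Belloni and Candogan (2018) estimate the matrix that maps the observed covariates to the observed outcomes. Their main theorem gives a linear representation of a debiased estimator and error bounds for its thresholded version.

We give a short, self-contained proof of this theorem that rests on one elementary exponential inequality. First, we replace moderate deviation theory by a union bound over pairs of covariates. Second, we obtain the preliminary estimation rate without establishing a restricted eigenvalue condition. Finally, we use the same inequality to justify the data-driven thresholds. The proof covers the whole stated range of dimensions, including a range in which a feasibility lemma of the original argument fails.

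## 1. Introduction

A platform that wants to target agents in a network needs to know how each agent's outcome responds to the covariates of the others. With $N$ observable agents and $n$ periods of data, this amounts to $N$ linear regressions, where $N$ may far exceed $n$. Ata, Belloni and Candogan (2018), hereafter ABC, fit these regressions with a self-normalized Dantzig selector, remove the bias, and threshold the result. Their Theorem 1 underlies all the statistical guarantees in their paper.

The original proof uses four external results: a moderate deviation theorem for self-normalized sums, a maximal inequality for empirical moments, a Rudelson–Vershynin bound, and Oliveira's transfer principle. This paper asks two questions: (i) Can the theorem be proved without these tools? (ii) Does it hold for every dimension that its assumptions allow? The answer to both is yes.

### 1.1. Comparing with a Nearby Feasible Point

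The usual analysis of a Dantzig selector starts by showing that the true parameter is feasible. Here that step is delicate, because the penalty level is calibrated to a union bound over $N^2$ statistics with no slack in its leading constant. ABC use the theorem of Jing, Shao and Wang (2003), whose published range covers $\log N=O(n^{1/3})$. Their assumptions allow $\log N$ to be almost as large as $n$, and the feasibility claim can fail when $\log N\asymp\sqrt n$ (Proposition 1).

Our first contribution is to bypass this step. We control sums of two scores rather than single scores. Averaging these bounds shows that a lasso fitted to pure noise moves the true parameter only slightly, and moves it to a feasible point. That point serves as well as the true parameter in the rest of the argument.

### 1.2. Consequences: Rates and Thresholds

Our second contribution is to shorten the remaining steps. One lemma supplies every probabilistic estimate needed for Theorem 1. The estimation error is bounded in $\ell_1$, so we can work directly with the population design matrix. The thresholding bound reduces to one entrywise inequality, which also improves the term $3r_{1n}$ in ABC to $r_{1n}$. We prove their Theorem 2, on explicit thresholds, as well.

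### 1.3. Related Literature

*Dantzig selectors and debiasing:* The selector is due to Candès and Tao (2007), and its standard $\ell_1$ analysis is in Bickel, Ritov and Tsybakov (2009). Apart from ABC, the closest work is Belloni et al. (2017), who analyze a self-normalized version under a moderate deviation condition. We follow both papers in using the Lipschitz property of the normalizer. The debiasing identity is that of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Voltarelli and Oliveira (2026) study single coordinates of the debiased lasso under weak moment conditions.

*Penalties below the noise level:* Sun and Zhang (2013) and Bellec, Lecué and Tsybakov (2018) show, for Gaussian or sub-Gaussian noise, that the lasso penalty need not dominate the largest score. Our inequality (6) is in the same spirit. We derive it by Maurey's averaging method (Pisier 1981) with only two draws. We have not seen it used to construct a feasible point for a Dantzig selector.

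*Other ingredients:* The exponential inequality is due to Delyon (2009), and we include its proof. Entrywise comparison of design matrices appears in van de Geer and Bühlmann (2009), and the use of bounded row norms in Cai, Liu and Luo (2011). The thresholding argument is of the kind used by Bickel and Levina (2008).

## 2. Model and Preliminaries

In ABC, the outcomes of all agents solve $My=a+\xi-p$. Here $M$ encodes the network, $a$ is a vector of intercepts, $\xi$ is a shock, and $p$ is the vector of covariates, which is constant over time on the latent agents. Their standing assumptions bound $a$, $p$ and the absolute row sums of $M^{-1}$.

Let $V_O$ be the set of observable agents, with $N=|V_O|$, and let $H^{-1}$ be the corresponding diagonal block of $M^{-1}$. The observable rows of $y=M^{-1}(a+\xi-p)$ read
$$y_O=v-H^{-1}p_O+\varepsilon ,$$
where $\|v\|_\infty$ and the absolute row sums of $H^{-1}$ are bounded.

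Put $x=(1;p_O)$, indexed by $\bar V_O=\{0\}\cup V_O$, and $\theta_k=(v_k;-(H^{-1}_{k,\cdot})^T)$. All that we use about the network is
$$y_k=x^T\theta_k+\varepsilon_k,\qquad \|x\|_\infty\le C,\qquad \|\theta_k\|_1\le C\qquad(k\in V_O).\tag{1}$$

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or on any index, and may change between occurrences. We write $\mathbb E_n$ for the average over the $n$ observations, $\Sigma=E[xx^T]$, $\hat\Sigma=\mathbb E_n[xx^T]$ and $\bar\Psi=\Sigma^{-1}$. For a matrix $A$, $A_j$ is its $j$th row and $\|A\|_{\max}$ is its largest absolute entry. The norms $\|A\|_1$ and $\|A\|_\infty$ are its largest absolute column and row sums.

## 3. The Estimator and Its Guarantees

### 3.1. Approximate Sparsity

**Definition 1.** For $s_n\ge1$, an *$(s_n,r_{1n})$-sparse approximation* of $H^{-1}$ is a matrix $\bar W$ that has at most $s_n$ nonzero entries per row and per column and satisfies $\|H^{-1}-\bar W\|_1\vee\|H^{-1}-\bar W\|_\infty\le r_{1n}$.

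### 3.2. The Estimation Algorithm

The programs in ABC's Algorithm 1 separate over rows, and we state them in that form. Let $\Phi$ be the standard normal distribution function, and set
$$\lambda=n^{-1/2}\Phi^{-1}\Big(1-\frac1{3nN^2}\Big),\qquad M_n^2=\max_{j\in\bar V_O}\mathbb E_n[x_j^4],\qquad \tau=\frac1{4M_n},$$
$$\rho_k(\beta)=\max_{j\in\bar V_O}\big(\mathbb E_n[x_j^2(y_k-x^T\beta)^2]\big)^{1/2}.$$

**Step 1.** For $k\in V_O$, let $(\hat\theta_k,\hat z_k)$ minimize $\|\beta\|_1+\tau z$ subject to
$$\|\mathbb E_n[x(y_k-x^T\beta)]\|_\infty\le\lambda z,\qquad \rho_k(\beta)\le z.$$

**Step 2.** For $j\in\bar V_O$, minimize $(\mathbb E_n[(\psi x)^4])^{1/4}+z$ over row vectors $\psi$ and scalars $z$, subject to
$$|\mathbb E_n[(\psi x)x_i]-\mathbf 1_{i=j}|\le\lambda z,\qquad \big(\mathbb E_n[((\psi x)x_i-\mathbf 1_{i=j})^2]\big)^{1/2}\le z\qquad(i\in\bar V_O).$$
Let $\hat\Psi_j$ be an optimal $\psi$. This step uses only the covariates.

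**Step 3.** Set $\check\theta_k=\hat\theta_k+\hat\Psi\,\mathbb E_n[x(y_k-x^T\hat\theta_k)]$, and write $\check\theta_k=(\check v_k;-\check W_{k,\cdot}^T)$.

**Step 4.** Given thresholds $\mu_{kj}$, set $\check W^\mu_{kj}=\check W_{kj}\mathbf 1\{|\check W_{kj}|>\mu_{kj}\}$.

### 3.3. Convergence Rates

**Assumption 1.** The matrix $H^{-1}$ has an $(s_n,r_{1n})$-sparse approximation. For some $M_\varepsilon,M_\Psi\ge1$, the following hold.

1. The observations are i.i.d., satisfy (1), and have $E[\varepsilon\mid x]=0$.
2. For all $k$, $E[\varepsilon_k^2\mid x]\ge c$ and $E[\varepsilon_k^4\mid x]\le C$. Also, $E\max_{t,k}|\varepsilon_k^{(t)}|^4\le M_\varepsilon$.
3. The eigenvalues of $\bar\Psi$ are at most $C$. For all $i,j$, $E|(\bar\Psi_ix)x_j|^4\le C$. Also, $E\max_{t,i,j}|(\bar\Psi_ix^{(t)})x_j^{(t)}|^4\le M_\Psi$.
4. $s_n^2(\log N)(\log n)^3=o(n)$, $M_\varepsilon M_\Psi\log N=o(n)$, and $\log n\le C\log N$.

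ABC's Assumption 1 implies this one. They also require $E[((\bar\Psi_ix)x_j-\mathbf 1_{i=j})^2]\ge c$, which we do not need.

**Theorem 1.** *Under Assumption 1, the following hold with probability $1-o(1)$.*

*(i) For every $k\in V_O$,*
$$\sqrt n\big\{(-\check v_k,\check W_{k,\cdot})^T-(-v_k,H^{-1}_{k,\cdot})^T\big\}=-\hat\Psi\frac1{\sqrt n}\sum_{t=1}^n\varepsilon_k^{(t)}x^{(t)}+R_n^k,$$
*where $\max_k\|R_n^k\|_\infty\le C\big(n^{-1/2}s_n\log N+r_{1n}\sqrt{\log N}\big)$.*

*(ii) If $2|\check W_{kj}-H^{-1}_{kj}|\le\mu_{kj}\le C_1\sqrt{(\log N)/n}$ for all $k,j$, then*
$$\|\check W^\mu-H^{-1}\|_1\vee\|\check W^\mu-H^{-1}\|_\infty\le\tfrac32C_1s_n\sqrt{(\log N)/n}+r_{1n}.$$

The constant in the penalty level explains why pairs of scores suffice. Since $n\lambda^2\ge(4-o(1))\log N$, we can afford a union bound over the $O(N^3)$ choices of an agent and two covariates. Averaging two independently drawn scores halves their diagonal variance, and this gain exceeds the cost of the larger union bound.

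The next result supplies thresholds that satisfy the hypothesis of part (ii). Let
$$\mu_{kj}=2\Big(1+\frac1{\log n}\Big)\lambda\hat\sigma_{kj},\qquad \hat\sigma_{kj}^2=\mathbb E_n\big[(\hat\Psi_jx)^2(y_k-x^T\hat\theta_k)^2\big].\tag{2}$$

**Theorem 2.** *Under Assumption 1, $\max_k\|\check\theta_k-\theta_k\|_\infty\le C\sqrt{(\log N)/n}$ with probability $1-o(1)$. Suppose also that $r_{1n}=o(1/\log n)$. Then, with probability $1-o(1)$, the thresholds (2) satisfy the hypothesis of Theorem 1(ii) for some constant $C_1$. Consequently its conclusion holds, and $\|\check W^\mu-H^{-1}\|_{\max}\le C\sqrt{(\log N)/n}$.*

**Remark 1 (Order of the indices).** ABC print $\hat\sigma_{kj}$ with $k$ and $j$ interchanged, which corresponds to the entries of $\check W^T$. Theorem 1(i) shows that (2) is the order that matches $\check W_{kj}$.

## 4. Conclusions

ABC's theorem holds throughout its stated range and follows from a scalar exponential inequality and convex optimality conditions. The true parameter need not be feasible, provided that a feasible point lies within $O(\lambda)$ of it. The construction of that point uses independence only through Lemma 1, so a version of that lemma for dependent observations would extend Theorem 1 to such data.

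## Appendix

Appendix A fixes notation, and Appendix B proves the two theorems. Appendix C.1 proves the one auxiliary inequality they use. Appendix C.2 contains a counterexample that is not needed for either proof.

## A. Notation

Assumption 1 is in force and $n$ is sufficiently large. Write
$$g_k=\mathbb E_n[x\varepsilon_k],\qquad \delta_k=\hat\theta_k-\theta_k,\qquad \sigma_k^2=\max_{j\in\bar V_O}E[x_j^2\varepsilon_k^2].$$
Since $x_0=1$ and $x$ is bounded, $\sigma_k$ and $\tau$ lie in $[c,C]$.

With $q=\sqrt n\lambda$, the Gaussian tail bounds give
$$c\,q^{-1}e^{-q^2/2}\le\frac1{3nN^2}\le e^{-q^2/2},\tag{3}$$
so $q^2\sim2\log(3nN^2)$. Part 4 of Assumption 1 then yields $N\to\infty$ and
$$3.9\log N\le n\lambda^2\le C\log N,\qquad \lambda^2(M_\varepsilon+M_\Psi)\to0.\tag{4}$$
In particular, $\lambda\to0$.

## B. Proofs of Section 3

### B.1. Proof of Theorem 1

The first lemma defines an event $\mathcal E$. The rest of this subsection is deterministic.

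**Lemma 1.** *Let $\mathcal F$ consist of the variables*
$$x_ix_j,\qquad(\bar\Psi_ix)x_j,\qquad(\pm x_i\pm x_j)\varepsilon_k/\sigma_k\qquad(i,j\in\bar V_O,\ k\in V_O).$$
*On an event $\mathcal E$ of probability $1-o(1)$, every $f\in\mathcal F$ satisfies*
$$\mathbb E_nf^4\le C,\qquad|\mathbb E_nf^2-Ef^2|\le C\lambda,\qquad|\mathbb E_nf-Ef|\le\lambda\big(\tfrac12Ef^2+0.8\big).$$

*Proof.* We have $Ef^4\le C$ and $E\max_{t,f}(f^{(t)})^4\le C(M_\varepsilon+M_\Psi)$. By (4) and Markov's inequality, all $(f^{(t)})^4$ are at most $\lambda^{-2}$ with probability $1-o(1)$.

Let $h=\lambda\min(f^4,\lambda^{-2})$. Lemma 5 of Appendix C.1 gives
$$|\mathbb E_nZ-EZ|\le\lambda\big(\tfrac16\mathbb E_nZ^2+\tfrac13EZ^2+0.79\big)$$
simultaneously for the $O(N^3)$ variables $Z=h,f^2,f$. The failure probability is $O(N^{3-0.79\cdot3.9})=o(1)$. Let $\mathcal E$ be the intersection of these two events, and take the three choices of $Z$ in turn.

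For $Z=h$, the bound $\lambda h^2\le h$ gives $\frac56\mathbb E_nh\le\frac43Eh+\lambda\le C\lambda$. On $\mathcal E$ we have $\mathbb E_nh=\lambda\mathbb E_nf^4$, which proves the first claim. The choice $Z=f^2$ now gives the second claim. The choice $Z=f$ gives the third, because $0.79+C\lambda\le0.8$. ∎

Applying the lemma to $x_ix_j$ and $2x_j\varepsilon_k/\sigma_k$, we have on $\mathcal E$
$$\|\hat\Sigma-\Sigma\|_{\max}\le C\lambda,\qquad\|g_k\|_\infty\le C\lambda,\qquad|\rho_k(\theta_k)-\sigma_k|\le C\lambda.\tag{5}$$

**Lemma 2.** *On $\mathcal E$, $\|\hat\Psi\hat\Sigma-I\|_{\max}\le C\lambda$ and $\max_j\mathbb E_n[(\hat\Psi_jx)^4]\le C$.*

*Proof.* The variable $(\bar\Psi_jx)x_i$ has mean $\mathbf 1_{i=j}$. By Lemma 1, $\psi=\bar\Psi_j$ is therefore feasible in Step 2 when $z$ is a large enough constant. Its objective value is bounded, by the fourth moment bound with $i=0$. Hence both terms of the objective are bounded at the optimum, and the first constraint of Step 2 finishes the proof. ∎

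In the next two proofs we fix $k$ and drop it from the notation. The Cauchy–Schwarz inequality gives $\mathbb E_n[x_i^2x_j^2]\le M_n^2$. By Minkowski's inequality, $\rho$ is therefore $M_n$-Lipschitz in the $\ell_1$ norm.

**Lemma 3.** *On $\mathcal E$, for each $k$ there is a vector $u$ with $\|u\|_1\le C\lambda$ such that $(\theta_k+u,\rho_k(\theta_k+u))$ is feasible in Step 1.*

*Proof.* Let $\|w\|_1=1$. Apply the last bound of Lemma 1 to the centered variables
$$f_{ij}=\big(\operatorname{sign}(w_i)x_i+\operatorname{sign}(w_j)x_j\big)\varepsilon/\sigma,$$
and average with weights $|w_i||w_j|$. The average of $\mathbb E_nf_{ij}$ is $2w^Tg/\sigma$. The average of $Ef_{ij}^2$ is
$$\frac2{\sigma^2}\Big(\sum_j|w_j|E[x_j^2\varepsilon^2]+E[(w^Tx)^2\varepsilon^2]\Big)\le2+Cw^T\Sigma w.$$
Thus, for a constant $K$,
$$w^Tg\le0.9\lambda\sigma+K\lambda\,w^T\Sigma w\qquad\text{whenever }\|w\|_1=1.\tag{6}$$

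Let $u$ minimize the strongly convex function $\frac12u^T\Sigma u-g^Tu+0.9\lambda\sigma\|u\|_1$. Its optimality conditions give
$$\|g-\Sigma u\|_\infty\le0.9\lambda\sigma,\qquad u^Tg=u^T\Sigma u+0.9\lambda\sigma\|u\|_1.$$
If $u\ne0$, then $w=u/\|u\|_1$ satisfies $w^Tg=0.9\lambda\sigma+\|u\|_1w^T\Sigma w$. Comparison with (6) shows that $\|u\|_1\le K\lambda$.

By (5) and the Lipschitz property, $\rho(\theta+u)\ge\sigma-C\lambda$. Since $\sigma\ge c$ and $\lambda\to0$,
$$\|\mathbb E_n[x(y-x^T(\theta+u))]\|_\infty=\|g-\hat\Sigma u\|_\infty\le0.9\lambda\sigma+C\lambda^2\le\lambda\rho(\theta+u).\qquad∎$$

**Lemma 4.** *On $\mathcal E$, $\max_k\|\delta_k\|_1\le C\min(1,\ s_n\lambda+r_{1n})$.*

*Proof.* Comparing the optimum of Step 1 with the point of Lemma 3 gives
$$\|\hat\theta\|_1+\tau\hat z\le\|\theta\|_1+\tau\rho(\theta)+C\lambda.\tag{7}$$
The right side is bounded, so $\|\delta\|_1\le C$ and $\hat z\le C$. The first constraint of Step 1 reads $\|g-\hat\Sigma\delta\|_\infty\le\lambda\hat z$. Together with (5), it gives
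$$\|\Sigma\delta\|_\infty\le\lambda\hat z+\|g\|_\infty+\|\hat\Sigma-\Sigma\|_{\max}\|\delta\|_1\le C\lambda.$$

Let $T$ consist of $0$ and the support of row $k$ of $\bar W$. Then $|T|\le2s_n$ and $\|\theta_{T^c}\|_1\le r_{1n}$. The eigenvalues of $\Sigma$ are bounded below, so
$$\|\delta_T\|_1^2\le2s_n\|\delta\|_2^2\le Cs_n\delta^T\Sigma\delta\le Cs_n\lambda\|\delta\|_1.\tag{8}$$

The second constraint of Step 1 and the Lipschitz property give $\tau\hat z\ge\tau\rho(\theta)-\frac14\|\delta\|_1$. The triangle inequality, applied on $T$ and on $T^c$, gives
$$\|\hat\theta\|_1\ge\|\theta\|_1+\|\delta\|_1-2\|\delta_T\|_1-2r_{1n}.$$
Insert both bounds in (7) and use (8):
$$\tfrac34\|\delta\|_1\le C\sqrt{s_n\lambda\|\delta\|_1}+2r_{1n}+C\lambda\le\tfrac14\|\delta\|_1+Cs_n\lambda+2r_{1n}.\qquad∎$$

*Proof of Theorem 1.* Substituting (1) in Step 3 gives
$$\check\theta_k-\theta_k=\hat\Psi g_k-(\hat\Psi\hat\Sigma-I)\delta_k.\tag{9}$$
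Multiplied by $-\sqrt n$, this is the representation in (i), with $R_n^k=\sqrt n(\hat\Psi\hat\Sigma-I)\delta_k$. On $\mathcal E$, Lemmas 2 and 4 give $\|R_n^k\|_\infty\le C\sqrt n\lambda(s_n\lambda+r_{1n})$ for all $k$. Part (i) follows from (4).

For (ii), we claim that
$$|\check W^\mu_{kj}-H^{-1}_{kj}|\le\min\big(\tfrac32\mu_{kj},\,|H^{-1}_{kj}|\big).\tag{10}$$
If the entry is set to zero, the error is $|H^{-1}_{kj}|\le\frac32\mu_{kj}$. If it is kept, the error is at most $\frac12\mu_{kj}<|H^{-1}_{kj}|$. This proves (10).

Now sum along any row or column. Use the first bound in (10) on the support of $\bar W$, which contributes at most $s_n$ entries. Use the second bound on the other entries, whose total is at most $r_{1n}$. ∎

### B.2. Proof of Theorem 2

For $k\in V_O$ and $j\in\bar V_O$, let $Z=(\hat\Psi_jx)\varepsilon_k$ and $\bar\sigma^2=\mathbb E_nZ^2$. On $\mathcal E$, Lemmas 1 and 2 bound $\mathbb E_n\varepsilon_k^4$ and $\mathbb E_n(\hat\Psi_jx)^4$. Hence $\bar\sigma\le L$ on $\mathcal E$, for a constant $L$.

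The two bounds of Lemma 2 define an event that contains $\mathcal E$ and depends only on the covariates. Condition on covariates in this event. The $Z^{(t)}$ are then independent and centered, and we write $\bar E$ for the average over $t$ of their conditional expectations. We have
$$1-C\lambda\le\mathbb E_n[(\hat\Psi_jx)x_j]\le C\big(\mathbb E_n(\hat\Psi_jx)^2\big)^{1/2},$$
so $\bar EZ^2\ge c$. We also have $\bar EZ^4\le C$.

The following two bounds hold for all $k,j$ with conditional probability $1-o(1)$, uniformly over such covariates.

- The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives $Ee^{-\lambda n\bar\sigma^2}\le\exp(-n\lambda\bar EZ^2+\frac12n\lambda^2\bar EZ^4)$. By Markov's inequality, $\bar\sigma^2\ge\bar EZ^2-C\lambda$, with total failure probability $O(N^2e^{-n\lambda^2})=o(1)$.

- Apply Lemma 5 with $\nu=\frac12$ to $Z/b$, for every $b=m/\sqrt n$ with $m$ an integer and $1\le m\le(L+1)\sqrt n$. This gives
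$$|\mathbb E_nZ|\le\lambda\Big(\frac{\bar\sigma^2}{6b}+\frac{\bar EZ^2}{3b}+\frac b2\Big).$$
By (3), the total failure probability is $O(N^2\sqrt n\,e^{-q^2/2})=O(\lambda)$.

Work on the intersection of these events with $\mathcal E$. Then $c\le\bar\sigma\le L$. Choose $b$ to be the smallest grid point that is at least $\bar\sigma$. Since $b\le\bar\sigma+n^{-1/2}$ and $n^{-1/2}\le\lambda$, the two bounds give $|\mathbb E_nZ|\le\lambda(\bar\sigma+C\lambda)$. By (9) and Lemma 2,
$$|(\check\theta_k-\theta_k)_j|\le\lambda\big(\bar\sigma+C\lambda+C\|\delta_k\|_1\big).\tag{11}$$
The right side is at most $C\lambda$ by Lemma 4, which proves the first assertion.

Suppose that $r_{1n}=o(1/\log n)$. Lemma 4 and part 4 of Assumption 1 give $\lambda+\max_k\|\delta_k\|_1=o(1/\log n)$. Moreover,
$$|\hat\sigma_{kj}-\bar\sigma|\le\big(\mathbb E_n[(\hat\Psi_jx)^2(x^T\delta_k)^2]\big)^{1/2}\le C\|\delta_k\|_1.$$
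Hence $c\le\hat\sigma_{kj}\le C$, and the right side of (11) is at most $(1+1/\log n)\lambda\hat\sigma_{kj}=\mu_{kj}/2$. Also $\mu_{kj}\le C\lambda$. Theorem 1(ii) and (10) give the remaining assertions. ∎

## C. Auxiliary Results

### C.1. A Concentration Bound

**Lemma 5 (Delyon 2009).** *Let $Z^{(1)},\dots,Z^{(n)}$ be independent and square integrable, and let $\bar E$ denote the average of their expectations. For $\lambda,\nu>0$, with probability at least $1-2e^{-\nu n\lambda^2}$,*
$$|\mathbb E_nZ-\bar EZ|\le\lambda\big(\tfrac16\mathbb E_nZ^2+\tfrac13\bar EZ^2+\nu\big).$$

*Proof.* The function $\log(1+z+z^2/3)-z+z^2/6$ vanishes at $0$. Its derivative is $z^3/(9+9z+3z^2)$, which has the sign of $z$. Hence $e^{z-z^2/6}\le1+z+z^2/3$ for every real $z$. By independence,
$$E\exp\big(n\lambda\mathbb E_nZ-\tfrac16n\lambda^2\mathbb E_nZ^2\big)\le\exp\big(n\lambda\bar EZ+\tfrac13n\lambda^2\bar EZ^2\big).$$
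Apply Markov's inequality, and repeat with $-Z$. ∎

### C.2. The True Parameter Can Be Infeasible

ABC's feasibility lemma for Step 1 asserts that, with probability $1-o(1)$, $(\theta_k,\rho_k(\theta_k))$ is feasible for all $k$. The next result shows that Lemma 3 cannot be replaced by this assertion.

**Proposition 1.** *There are instances satisfying ABC's Assumption 1, with $\log N\asymp\sqrt n$, in which, with probability $1-o(1)$, $\|g_k\|_\infty>\lambda\rho_k(\theta_k)$ for some $k$.*

*Proof.* Let $A$ be a random sign with mean $\frac12$. Let $B$ be an independent two-valued variable with $EB=0$, $EB^2=1$ and $EB^3=-2\gamma<0$. Take independent copies $A_j$ and $B_k$, and an independent uniform sign $\eta$. With $M=I$, $a=0$ and no latent agents, set
$$p_1=A_1,\qquad p_j=\eta A_j\ \ (j\ge2),\qquad\varepsilon_k=\eta B_k.$$
Let $\alpha=n^{-1/4}$ and $N=\lceil\exp(n\alpha^2/4+\gamma n\alpha^3/6)\rceil$.

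The matrix $\Sigma$ is block diagonal, with blocks $\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$ and $\frac34I+\frac14\mathbf 1\mathbf 1^T$. Thus $\bar\Psi$ has bounded absolute row sums and diagonal entries $\frac43-o(1)$. In addition, $E[((\bar\Psi_ix)x_j-\mathbf 1_{i=j})^2]=\bar\Psi_{ii}-\mathbf 1_{i=j}\ge c$. The assumption therefore holds with $s_n=1$, $r_{1n}=0$ and constant $M_\varepsilon,M_\Psi$.

Let $P$ be the law of $(A,B)$. Let $Q$ be a law whose four masses are multiples of $1/n$ and lie within $O(1/n)$ of those of $(1+\alpha AB)P$. Let $\pi$ be the probability that $n$ draws from $P$ have empirical law $Q$, and define $\pi_A$ and $\pi_B$ likewise for the marginals. Stirling's formula and a Taylor expansion of the relative entropy give
$$-\log\pi=\tfrac12n\alpha^2+\tfrac16\gamma n\alpha^3+O(\log n),\qquad-\log\pi_A=O(\log n),\qquad-\log\pi_B\sim\tfrac18n\alpha^2.$$
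Hence $N^2\pi$, $N\pi_A$ and $N\pi_B$ all tend to infinity.

Let $S$ count the pairs $(j,k)$ with $j\ge2$ for which the sample of $(A_j,B_k)$ has empirical law $Q$. By exchangeability of the observations, two such events have joint probability $\pi^2/\pi_A$ if they share $j$, and $\pi^2/\pi_B$ if they share $k$. Otherwise they are independent. Therefore
$$\frac{\operatorname{Var}S}{(ES)^2}\le C\Big(\frac1{N^2\pi}+\frac1{N\pi_A}+\frac1{N\pi_B}\Big)\to0,$$
and $S>0$ with probability $1-o(1)$.

For a pair counted by $S$, we have $(g_k)_j=\alpha+O(1/n)$ and $\rho_k(\theta_k)^2=1-\gamma\alpha+O(1/n)$. Thus
$$\frac{(g_k)_j^2}{\rho_k(\theta_k)^2}=\alpha^2+\gamma\alpha^3+O(1/n).$$
By (3), $\lambda^2\le\alpha^2+\frac23\gamma\alpha^3+O((\log n)/n)$, which is smaller for large $n$. ∎
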